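# Locating Change Points from Block Summaries in Gaussian VAR Models: A Sharp Transition When the Block Size Reaches the Dimension

Claude

*Autonomous unpublished manuscript*

***Abstract*—The block fused lasso of Bai, Safikhani and Michailidis segments a $p$-dimensional vector autoregression (VAR) using two Gram matrices from each block of $b$ observations. Its localization guarantee is at least of order $b$. We determine the best accuracy that any method can obtain from these matrices. We consider Gaussian VAR(1) models with contractive transition matrices, well-conditioned noise, jumps of spectral norm at least $\kappa\le 1/20$, and segments longer than a constant times $b+(p+\log n)/\kappa^2$, where $n$ is the sample size. If $b<p$, the matrices determine the whole series up to sign, and the minimax error for each break has order $\kappa^{-2}$. If $b\ge(1+\delta)p$ for a fixed $\delta>0$, it has order $\kappa^{-2}+\sqrt b/\kappa$. For a fixed jump size, the optimal error therefore passes from a constant to order $\sqrt p$ as $b/p$ crosses one. The lower bound holds even when a single coefficient changes and only the time of the change is unknown.**

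***Index Terms*—Block fused lasso, vector autoregression, minimax lower bound, phase transition, random orthogonal matrices.**

## I. Introduction

Fitting a change point model to a long multivariate series is expensive, and a common remedy is to work with blocks of consecutive observations. Bai, Safikhani and Michailidis [1] do this for VAR models whose transition matrices are a fixed low rank matrix plus a piecewise constant sparse one. Their block fused lasso proposes candidate breaks among the block ends, and an information criterion screens the candidates. The resulting guarantee is at least of the order of the block size $b$, whose default value is $\sqrt n$. Their Remark 1 describes the choice of $b$ as a trade-off between speed and accuracy.

Later methods remove the dependence on $b$ by returning to the individual observations near each candidate [2], [3], [4]. For instance, [3] attains an error of order $d\log(p\vee n)/\kappa^2$ for $d$-sparse models with jumps of size $\kappa$. Localization from the full VAR data is also studied in [5]. These results do not say how much is lost by blocking itself, or whether the second pass is needed.

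The question has a precise form. Both detection steps of [1] use the data only through the lag-zero and lag-one Gram matrices of the blocks. We ask how accurately a break can be located from these *block summaries*. To our knowledge, this limit has not been determined before. Under the assumptions of Section II, our contributions are the following.

- A procedure based on the summaries locates each break with error $O_p(\kappa^{-2}+\sqrt b/\kappa)$.
- For $b<p$, an explicit formula recovers the series from the summaries up to sign, and the error becomes $O_p(\kappa^{-2})$.
- For $b\ge(1+\delta)p$ and $\kappa\le1/20$, no function of the summaries improves on the order $\kappa^{-2}+\sqrt b/\kappa$. This is the main result.

Several ingredients come from earlier work. Locating a jump inside a cell from the cell average is familiar from subpixel edge detection [6]. Our reconstruction uses the operator of exact dynamic mode decomposition [7] and a displacement identity in the sense of [8]. The lower bound uses a truncated second moment argument. Controlling a random projection through the overlap of two conditionally independent copies goes back to [9] and [10]. We also use the Hessenberg model of a Haar orthogonal matrix [11], [12]. The main new step compares a randomly rotated shift with a Haar matrix when both are observed only on a subspace.

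Section II formulates the model, Section III gives the results, and Section IV concludes. Proofs are in the Appendix.

*Notation:* We write $A'$, $A^+$, $\|A\|_2$ and $\|A\|_F$ for the transpose, pseudoinverse, spectral norm and Frobenius norm of $A$. The Euclidean norm is $|\cdot|$, and $e_1,e_2,\dots$ are the coordinate vectors. A *frame* is a matrix with orthonormal columns. Positive constants $c,C$ may change from line to line.

## II. Model Formulation

Let $0=t_0<t_1<\dots<t_{m_0+1}=n$. For $t_{j-1}<t\le t_j$, let

$$X_t=B_j'X_{t-1}+\epsilon_t,\qquad B_j=L+S_j. \tag{1}$$

Here $X_0\sim\mathcal N_p(0,\Sigma_0)$ and the $\epsilon_t\sim\mathcal N_p(0,\Sigma_\epsilon)$ are independent. As in [1], $L$ has rank at most $r$ and each $S_j$ has at most $d$ nonzero entries. Our results hold for all $r\ge0$ and $d\ge1$.

Assume that $b$ divides $n$. The summaries of block $l$ are

$$G_l=\sum_{t=(l-1)b+1}^{lb}X_{t-1}X_{t-1}',\qquad H_l=\sum_{t=(l-1)b+1}^{lb}X_tX_{t-1}'. \tag{2}$$

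An estimator is *block-based* if it is a possibly randomized function of $(G_l,H_l)_{l\le n/b}$. Expanding the squares in the criteria (4), (7) and (9) of [1] leaves only the summaries and terms that do not affect the minimizers. For given tuning parameters, the break estimates of [1] are therefore block-based.

Our assumptions are as follows.

**A1** For constants $\rho<1$ and $\sigma\ge1$, we have $\|B_j\|_2\le\rho$ for all $j$, and the eigenvalues of $\Sigma_0$ and $\Sigma_\epsilon$ lie in $[\sigma^{-1},\sigma]$.

**A2** For a known $\kappa\in(0,1]$, we have $\|S_{j+1}-S_j\|_2\ge\kappa$ for all $j$.

**A3** Every segment has length at least $C_0\{b+(p+\log n)/\kappa^2\}$, where $C_0$ is a large constant depending on $(\rho,\sigma)$.

Assumption A1 is stronger than stability of each $B_j$. Assumption A2 is the jump condition in H3 of [1]. For fixed $\kappa$ and $r\ge1$, A3 asks no more of the spacing than H3 does, apart from the term $\log n$. No condition on the information ratio is needed.

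## III. Localization from Block Summaries and Its Limits

### A. A Block-Based Procedure

Let $w$ be the smallest multiple of $b$ that is at least $C_1(p+\log n)/\kappa^2$, with $C_1$ large in terms of $(\rho,\sigma)$. Define windows $I_i=((i-1)w,iw]$, and let $\widehat A_i=(\sum H_l)(\sum G_l)^{-1}$, with sums over the blocks in $I_i$.

*Step 1 (Detection).* Flag $i$ if $\|\widehat A_{i+1}-\widehat A_{i-1}\|_2>\kappa/2$. Let $\widehat m$ be the number of runs of consecutive flags. Apply the next two steps to the first index $i$ of each run.

*Step 2 (Coarse location).* Let $u,v$ be leading left and right singular vectors of $\widehat A_{i+5}-\widehat A_{i-4}$, and put
$$z_t=u'(X_t-\widehat A_{i-4}X_{t-1})X_{t-1}'v.$$
The sum of $z_t$ over block $l$ is $u'(H_l-\widehat A_{i-4}G_l)v$, so it is available. Let $\widehat\mu_-$ and $\widehat\mu_+$ be the averages of $z_t$ over $I_{i-1}$ and $I_{i+2}$. Among the block ends $s\in[(i-1)w,(i+1)w]$, let $\widehat s$ minimize
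$$\sum_{(i-1)w<t\le s}\{z_t-(\widehat\mu_-+\widehat\mu_+)/2\}.$$

*Step 3 (Interpolation).* Output the point of $[\widehat s-2b,\widehat s+2b]$ nearest to
$$\widehat s-2b+\sum_{\widehat s-2b<t\le\widehat s+2b}\frac{\widehat\mu_+-z_t}{\widehat\mu_+-\widehat\mu_-}.$$

Denote the outputs by $\widehat t_j$. We set $|\widehat t_j-t_j|=\infty$ if $\widehat m\ne m_0$.

*Theorem 1:* Under A1–A3, $\mathbb P(\widehat m\neq m_0)\le C/n$. Moreover, for every $j$ and $x\ge1$,
$$\mathbb P\Big(|\widehat t_j-t_j|>x\big(\kappa^{-2}+\sqrt b/\kappa\big)\Big)\le C/x+C/n,$$
where $C$ depends only on $(\rho,\sigma)$.

### B. Blocks Shorter Than the Dimension

*Theorem 2:* Suppose that $b<p$ and that $\Sigma_0,\Sigma_\epsilon$ are nonsingular. With probability one, the summaries determine $(X_0,\dots,X_n)$ up to one common sign. Consequently, under A1–A3 there is a block-based estimator with
$$\mathbb P(|\widehat t_j-t_j|>x\kappa^{-2})\le C/x+C/n\qquad\text{for every $j$ and $x\ge1$.}$$

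### C. Blocks Longer Than the Dimension

Let $\mathbb P_\tau$ be the law of (1) with one break at $\tau$ and with
$$L=0,\qquad S_1=0,\qquad S_2=\kappa e_1e_1',\qquad \Sigma_0=\Sigma_\epsilon=I.$$

*Theorem 3:* Let $0<\kappa\le1/20$ and $n\ge8\max(b,\kappa^{-2})$.

(a) Every estimator $\widehat\tau$ satisfies
$$\max_{n/4\le\tau\le3n/4}\mathbb P_\tau(|\widehat\tau-\tau|\ge\kappa^{-2}/4)\ge1/4.$$

(b) For each $\delta\in(0,1)$ there is $c_\delta>0$ with the following property. If $b\ge(1+\delta)p$, then every block-based estimator satisfies
$$\max_{n/4\le\tau\le3n/4}\mathbb P_\tau\Big(|\widehat\tau-\tau|\ge c_\delta\big(\kappa^{-2}+\sqrt b/\kappa\big)\Big)\ge c_\delta .$$

Part (a) is the standard two-point bound. The models in Theorem 3 satisfy A1–A3 under the conditions of the next statement, which therefore follows from Theorems 1–3.

*Corollary 1:* Let $\kappa\le1/20\le\rho$ and $n\ge4C_0\{b+(p+\log n)/\kappa^2\}$. Over the models satisfying A1–A3, the minimax rate in probability for locating each break with a block-based estimator is
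$$\kappa^{-2}\quad\text{if }b<p,\qquad\qquad \kappa^{-2}+\sqrt b/\kappa\quad\text{if }b\ge(1+\delta)p .$$

*Remark 1:* Take $\kappa$ fixed and the default $b=\sqrt n$ of [1], whose guarantee is then at least of order $n^{1/2}$. If $p\le\sqrt n/(1+\delta)$, the best error attainable from the same summaries has order $n^{1/4}$. Going below this requires further information, such as the second pass in [2], [3], [4]. If $p>\sqrt n$, the summaries lose nothing.

*Remark 2:* The summaries of a block contain $(3p^2+p)/2$ numbers and its data contain about $bp$. Counting would suggest a transition at $b/p=3/2$. In fact the order of the error has already changed at every fixed ratio above one.

Theorem 3(b) rests on a statement about a single block. Let $N$ be the $m\times m$ shift, with $Ne_t=e_{t+1}$ for $t<m$ and $Ne_m=0$. For an $m\times p$ matrix $X$, put
$$\mathcal S(X)=(X'X,\;X'NX,\;X'e_1,\;X'e_m).$$

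*Proposition 1:* For each $\delta\in(0,1)$ there is $c_*>0$ such that the following holds. Let $q=\lceil\delta m/4\rceil$, $p=m-q$ and $\sqrt m\le h\le c_*m$. Let $A$ be a symmetric $h\times h$ matrix with
$$\|A\|_2\le\min\{1/6,\;5\sqrt m/h\}.$$
Under $\mathsf P_0$, let $X$ have independent standard normal entries. Under $\mathsf P_1$, replace the first $h$ entries of its first column by an independent $\mathcal N(0,I+A)$ vector. Then the two laws of $\mathcal S(X)$ are at total variation distance at most $1-c_*$.

*Remark 3:* The proof represents the order of the rows by a randomly rotated cyclic shift $U$. The summaries show $U$ only on a subspace of codimension $q$. We multiply $U$ by a bounded number of reflections that preserve the summaries and barely move the first $h$ rows. On a likely event, the result has density at most $e^{Ch^2}$ with respect to Haar measure (Lemmas 1–3). Under Haar measure, two orderings with the same summaries have small overlap, with a failure probability small enough to absorb this factor (Lemmas 4 and 5).

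## IV. Conclusion

Under the conditions of Corollary 1, the cost of blocking depends on the ratio $b/p$. Below one there is no cost. Above one the added error has order $\sqrt b/\kappa$, and it cannot be avoided. Our results do not cover the critical range where $b\ge p$ and $b/p\to1$, or models with several lags. The lower bound is proved only for $\kappa\le1/20$, and the upper bounds concern each break separately.

## Appendix

We use the following standard facts.

**F1** [13]. If $(\alpha_t,\beta_t)_{t\le l}$ is a centered Gaussian vector whose covariance has bounded spectral norm, then
$$\mathbb P\Big(\Big|\sum_t(\alpha_t\beta_t-\mathbb E\alpha_t\beta_t)\Big|>x\Big)\le2e^{-c\min(x^2/l,\,x)}.$$
Also, for $l\le l'$, the singular values of an $l\times l'$ standard Gaussian matrix lie within $\sqrt l+x$ of $\sqrt{l'}$ with probability at least $1-2e^{-x^2/2}$.

**F2** [14]. If $\mathbb E|\xi(s)-\xi(s')|^4\le a|s-s'|^2$ for all integers $s,s'$, then $\mathbb E\max_{|s-s_0|\le l}|\xi(s)-\xi(s_0)|^4\le Cal^2$.

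**F3** [15]. Let $F$ be a uniform $m\times l$ frame with $l<m$, or be uniform on one component of $O(m)$. If $f$ is 1-Lipschitz for $\|\cdot\|_F$, then $\mathbb P(|f(F)-\mathbb Ef(F)|>x)\le2e^{-cmx^2}$.

**F4** (Pólya; see [16]). If $f$ is a monic polynomial of degree $l$, then $\{t\in\mathbb R:|f(t)|\le s^l\}$ has length at most $4s$.

**F5** (Szegő and Mahler; see [17], [18]). Let $f$ be a polynomial of degree less than $k$ whose coefficient vector has unit length. The $l\times l$ Toeplitz determinant with symbol $|f(e^{\mathrm i\theta})|^2$ is at least $\exp\{\frac{l}{2\pi}\int_0^{2\pi}\log|f(e^{\mathrm i\theta})|^2d\theta\}\ge4^{-kl}$.

**F6** (Bézout). A system of $l$ polynomial equations of degree at most $a$ in $l$ unknowns has at most $a^l$ nonsingular solutions.

### A. Upper Bounds

*Proof of Theorem 1:* By A1, the stacked vector $(X_0,\dots,X_n)$ has covariance of norm at most $\sigma/(1-\rho)^2$, and $\operatorname{Cov}(X_t)\succeq I/\sigma$. Apply F1 on a net of the sphere to $\sum X_{t-1}X_{t-1}'$ and $\sum\epsilon_tX_{t-1}'$. With probability at least $1-C/n$, every window $I_i$ contained in a segment $j$ satisfies
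$$\|\widehat A_i-B_j'\|_2\le C\sqrt{(p+\log n)/w}\le c_1\kappa. \tag{3}$$
Here $c_1\le1/8$ can be made as small as we wish by increasing $C_1$. Take $C_0\ge10C_1\ge10$, so that all segments have length at least $10w$.

Let $t_j\in I_{i_j}$. On the event (3), every $i_j$ is flagged and every flag is within one of some $i_j$. Hence $\widehat m=m_0$, and the $j$th run starts at $i_j-1$ or $i_j$. It suffices to analyze Steps 2 and 3 for each of these two deterministic values of $i$. Write $\tau=t_j$.

The Gaussian formula for mutual information gives $I(X_s;X_t)\le Cp\rho^{2(t-s)}$. By the Markov property and Pinsker's inequality, the data in $I_{i-4}$, in $I_{i-2}\cup\dots\cup I_{i+3}$ and in $I_{i+5}$ may be treated as independent. The cost in probability is at most $C\sqrt p\,\rho^w\le C/n$. Condition on the two outer windows, and assume that (3) holds for them.

Let $\Gamma_-,\Gamma_+$ be the stationary covariances before and after $\tau$, and set
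$$\mu_-=u'(B_j'-\widehat A_{i-4})\Gamma_-v,\qquad \mu_+=u'(B_{j+1}'-\widehat A_{i-4})\Gamma_+v.$$
Since $u'(\widehat A_{i+5}-\widehat A_{i-4})=s_1v'$ with $s_1\ge3\kappa/4$, we have
$$D:=\mu_+-\mu_-\ge s_1v'\Gamma_+v-Cc_1\kappa\ge c\kappa.$$

Put $\mu_t=\mu_-$ for $t\le\tau$ and $\mu_t=\mu_+$ for $t>\tau$. Covariances converge geometrically within segments, so $\sum|\mathbb Ez_t-\mu_t|\le C$ over the six middle windows. By F1, the partial sums $\xi(s)$ of $z_t-\mu_t$ on these windows satisfy the hypothesis of F2. Also by F1, $|\widehat\mu_\pm-\mu_\pm|\le D/8$ with probability at least $1-C/n$. We work on this event.

Let $\varphi(l)=\kappa^{1/2}(l\vee\kappa^{-2})^{3/4}$ and $\Xi=\max_s|\xi(s)-\xi(\tau)|/\varphi(|s-\tau|)$. Applying F2 on dyadic ranges gives $\mathbb E\Xi^4\le C$.

Suppose first that $l=|\widehat s-\tau|>2b$. Comparing $\widehat s$ with the block end nearest to $\tau$ gives
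$$0\ge\tfrac38Dl-\tfrac5{16}Db-2\Xi\varphi(l)\ge\tfrac15Dl-2\Xi\varphi(l).$$
Hence $|\widehat t_j-\tau|\le2l\le C(1+\Xi^4)\kappa^{-2}$.

If instead $l\le2b$, substituting $z_t=\mu_t+\xi(t)-\xi(t-1)$ in Step 3 gives
$$|\widehat t_j-\tau|\le\frac C\kappa\Big(b\max_\pm|\widehat\mu_\pm-\mu_\pm|+\max_{|s-\tau|\le4b}|\xi(s)-\xi(\tau)|\Big).$$
Because $w\ge b$, the right side has expectation at most $C\sqrt b/\kappa$. Markov's inequality completes the proof. ■

*Proof of Theorem 2:* Consider the first block and drop its index. Almost surely, $X_0,\dots,X_b$ are linearly independent. With $\mathbf X=[X_0,\dots,X_{b-1}]$ and $\mathbf Y=[X_1,\dots,X_b]$, we have $HG^+=\mathbf Y\mathbf X^+$. Therefore
$$HG^+X_t=X_{t+1}\quad(0\le t<b),\qquad D:=HG^+H'-G=X_bX_b'-X_0X_0'.$$
The projection $\Pi=I-GG^+$ satisfies $\Pi X_0=0$ and $\Pi X_b\neq0$. It follows that
$$X_0X_0'=\frac{D\Pi D}{\operatorname{tr}(\Pi D)}-D.$$
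This determines $X_0$ up to sign, and applying $HG^+$ repeatedly gives the rest of the block. The same argument applies to every block, and shared endpoints fix the relative signs. Finally, apply Theorem 1 with block size one to the recovered series. The common sign does not affect its summaries. ■

### B. Comparison with Haar Measure

We work in the setting of Proposition 1 and fix $k=\lceil16/\delta\rceil+1$. Constants may depend on $\delta$, but not on $c_*$, which is chosen last. Taking $c_*$ small makes $h/q$ small and $m$ large. Note that $p\ge m/2$ and $m+h\log m\le2h^2$.

Let $\mu$ be the Haar probability measure on $O(m)$, and let $Z=N+e_1e_m'$ be the cyclic shift. Let $\nu$ be the law of $gZg'$, where $g$ is uniform among the orthogonal matrices fixing $e_1$. For $U\in O(m)$, define
$$K(U)=[e_1,Ue_1,\dots,U^{h-1}e_1],\qquad \det\{I-z(I-e_1e_1')U\}=1+\sum_{j=1}^{m-1}\Phi_j(U)z^j.$$
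The map $\Phi$ is invariant under conjugation by matrices fixing $e_1$. On the support of $\nu$, the matrix $K(U)$ is a frame.

Let $M(U,u)$ be the $m\times(m-1)$ matrix whose $j$th column is the gradient at $y=0$ of the map $y\mapsto\Phi_j(Ue^{yu'-uy'})$. It is linear in $u$. For a skew-symmetric $\Omega$, the derivative of $\det(I-zNe^{s\Omega})$ at $s=0$ is $-\sum_{j\ge1}z^j\operatorname{tr}(N^j\Omega)$. Hence
$$M(Z,u)\,a=\sum_{j=1}^{m-1}a_j\{N^j-(N')^j\}u. \tag{4}$$

Let $\mathcal Y$ be a subspace of dimension $q$, with projection $Q$, and put $P=I-Q$. For $\mathbf u=(u_1,\dots,u_k)\in\mathcal Y^k$, define
$$J(U,\mathbf u)=\det\Big\{\sum_{i=1}^kM(U,u_i)'QM(U,u_i)\Big\}^{1/2}.$$
Write $R_u=I-2uu'/|u|^2$. The symbol $\mathbb E_{\mathbf u}$ denotes averaging over independent $u_i$ that are uniform in the unit ball of $\mathcal Y$.

*Lemma 1:* For every $\mathcal Y$ and every Borel function $\phi\ge0$,
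$$\int\mathbb E_{\mathbf u}\big[J(U,\mathbf u)\,\phi(UR_{u_1}\cdots R_{u_k})\big]\,d\nu(U)\le C^m\int\phi\,d\mu .$$

*Proof:* Let $\mathcal B_\eta=\{U:\det U=\det Z,\ \max_j|\Phi_j(U)|\le\eta\}$. We first show that $\mu(\cdot\mid\mathcal B_\eta)$ converges weakly to $\nu$ as $\eta\to0$.

If $U\in\mathcal B_0$, then $W=(I-e_1e_1')U$ is nilpotent. Iterating $I=e_1e_1'+WW'$ shows that $g=[e_1,We_1,\dots,W^{m-1}e_1]$ is orthogonal. Thus $W=gNg'$, and the condition on the determinant gives $U=gZg'$. So $\mathcal B_0$ is a single orbit of the stabilizer of $e_1$. Any weak limit is invariant and is supported on this orbit, so it equals $\nu$.

Next we bound $\mu(\mathcal B_\eta)$ from below. We use the Hessenberg model [11], [12]. After conjugation by a matrix fixing $e_1$, a Haar matrix equals
$$\mathsf G_1(\theta_1)\cdots\mathsf G_{m-1}(\theta_{m-1})\operatorname{diag}(1,\dots,1,\pm1).$$
Here $\mathsf G_j(\theta)$ rotates $e_j$ towards $e_{j+1}$ by the angle $\theta$. The sign is uniform, $\theta_j$ has density proportional to $\sin^{m-1-j}\theta$ on $(0,\pi)$, and all are independent.

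When all angles equal $\pi/2$, one choice of sign gives $Z$, and the joint density of the angles is at least $(c\sqrt m)^{m-1}$. At this point, $U'\partial U/\partial\theta_j=\pm(e_me_j'-e_je_m')$. By (4), the differential of $\theta\mapsto\Phi$ is then a signed permutation matrix. For all sufficiently small $\eta$, it follows that
$$\mu(\mathcal B_\eta)\ge(c\eta\sqrt m)^{m-1}. \tag{5}$$

Now fix $U_1\in O(m)$. Let $v_1,\dots,v_k$ be independent and uniform in the unit ball of $\mathcal Y$, and put $u_i=R_{v_k}\cdots R_{v_{i+1}}v_i$. Then $\mathbf u$ has the same law as $\mathbf v$, and
$$U:=U_1R_{v_1}\cdots R_{v_k}=U_1R_{u_k}\cdots R_{u_1}.$$
Set $\Psi(\mathbf v)=\Phi(U)$. Moving $v_i$ in a direction $y\in\mathcal Y$ gives
$$U'dU=-2|u_i|^{-2}(\tilde yu_i'-u_i\tilde y'),\qquad \tilde y=R_{v_k}\cdots R_{v_{i+1}}y.$$
Since $|u_i|\le1$, this and the Cauchy–Binet formula give
$$J(U,\mathbf u)\le\det(D\Psi\,D\Psi')^{1/2}\le\sum_{\mathcal I}|\det D_{\mathcal I}\Psi|.$$
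The sum runs over the at most $2^{kq}$ sets $\mathcal I$ of $m-1$ coordinates of $\mathbf v$.

A determinant is affine in a rank one perturbation. Hence each $\Psi_j\prod_i|v_i|^2$ is a polynomial of degree at most $2k$. Fix the coordinates outside $\mathcal I$. By F6 and the area formula,
$$\int\mathbf 1\{\max_j|\Psi_j|\le\eta\}\,|\det D_{\mathcal I}\Psi|\,d\mathbf v_{\mathcal I}\le(2k)^{m-1}(2\eta)^{m-1}.$$
The other $kq-m+1\ge m$ coordinates lie in a ball of radius $\sqrt k$, whose volume is at most $C^mm^{-(kq-m+1)/2}$. The domain of $\mathbf v$ has volume at least $c^mm^{-kq/2}$. Together with (5), this gives
$$\mathbb E_{\mathbf u}[\mathbf 1_{\mathcal B_\eta}(U)J(U,\mathbf u)]\le C^m(\eta\sqrt m)^{m-1}\le C^m\mu(\mathcal B_\eta).$$

Multiply by $\phi(U_1)$ and integrate over $U_1\sim\mu$. For fixed $\mathbf u$, the matrix $U$ is Haar distributed and $U_1=UR_{u_1}\cdots R_{u_k}$. This proves the lemma with $\mu(\cdot\mid\mathcal B_\eta)$ in place of $\nu$. For continuous $\phi$, let $\eta\to0$. The resulting inequality between measures extends to all Borel $\phi$. ■

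*Lemma 2:* Fix $\pi_0\in(0,1)$ and let $\mathcal Y$ be uniformly distributed. With probability at least $1-\pi_0$, there are unit vectors $u_1^\circ,\dots,u_k^\circ\in\mathcal Y$, orthogonal to $e_1,\dots,e_h$, such that $J(Z,\mathbf u^\circ)\ge C^{-m}$. The constant depends on $\delta$ and $\pi_0$.

*Proof:* Write $\mathcal Y$ as the column space of $[\Gamma,Y]$. These matrices have $q_1=\lfloor q/2\rfloor$ and $q_2=q-q_1$ columns, and independent $\mathcal N(0,1/m)$ entries. Let $\Gamma_0$ consist of rows $m,m-1,\dots,m-k+1$ of $\Gamma$, followed by rows $1,\dots,h$. By F1, with probability tending to one, $\|\Gamma\|_2,\|Y\|_2\le3$ and the least singular value of $\Gamma_0$ is at least $a_0=\frac14\sqrt{q_1/m}$.

Condition on a $\Gamma_0$ with the last property, and draw $t$ uniformly from $[0,a_0]$. Let $E_0$ be the first $k$ columns of $I_{k+h}$, let $E_t=t\Gamma_0^+E_0$, and let $F_0$ be a frame of $k$ vectors in $\ker\Gamma_0$. Then
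$$F_t=E_t+F_0(I-E_t'E_t)^{1/2}$$
is a frame with $\Gamma_0F_t=tE_0$. The columns of $\Gamma F_t$ are $v_i=te_{m+1-i}+g_i$. The $g_i$ vanish in the $k+h$ selected coordinates. Given $(\Gamma_0,t,Y)$, their other entries are independent $\mathcal N(0,1/m)$ variables. Thus $t$ is independent of $(g,Y)$.

Consider the polynomial
$$f(t)=\det\sum_{i=1}^kM(Z,te_{m+1-i}+g_i)'\,YY'\,M(Z,te_{m+1-i}+g_i).$$
Its coefficient of highest order $t^{2(m-1)}$ is the determinant $f_0$ of the quadratic form
$$a\mapsto\sum_i|Y'M(Z,e_{m+1-i})a|^2.$$
By F4, $f(t)\ge c^mf_0$ with probability at least $1-\pi_0/2$. On the event $\|\Gamma\|_2,\|Y\|_2\le3$ we have $|v_i|\le3$ and $Q\succeq YY'/9$. The vectors $u_i^\circ=v_i/|v_i|$ then satisfy $J(Z,\mathbf u^\circ)^2\ge81^{-m}f(t)$. By Markov's inequality, it remains to show that $\mathbb Ef_0^{-1/2}\le C^m$.

By (4), the first $m-k$ coordinates of the vectors $M(Z,e_{m+1-i})a$ form, up to order and sign, the Hankel matrix
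$$\mathcal H(a)=(a_{l+i-1})_{l\le m-k,\ i\le k}.$$
Let $s_1\ge\dots\ge s_k$ be its singular values. Write $f_0^{-1/2}$ as a Gaussian integral and average over $Y$. This gives
$$\mathbb Ef_0^{-1/2}\le\Big(\frac m{2\pi}\Big)^{(m-1)/2}\int_{\mathbb R^{m-1}}\det\{I+\mathcal H(a)'\mathcal H(a)\}^{-q_2/2}\,da. \tag{6}$$

For a unit vector $\zeta\in\mathbb R^k$, consider the linear map $a\mapsto\mathcal H(a)\zeta$. The Gram matrix of its rows is Toeplitz with symbol $|\sum_l\zeta_le^{\mathrm il\theta}|^2$. By F5, the product of its $m-k$ singular values is at least $2^{-km}$, and its kernel has dimension $k-1$.

Suppose that $s_1\le x$ and $s_k\le y$, where $x,y\ge1$. Then $|a|\le\sqrt k\,x$. Also, $|\mathcal H(a)\zeta|\le2y$ for some $\zeta$ in a fixed $1/x$-net of the sphere, which has at most $(3x)^k$ points. Consequently
$$\operatorname{vol}\{a:s_1\le x,\ s_k\le y\}\le C^mm^{-m/2}x^{2k}y^m.$$
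The integrand in (6) is at most $(1\vee s_1)^{-q_2}(1\vee s_k)^{-(k-1)q_2}$. Since $q_2\ge2k+1$ and $(k-1)q_2\ge2m$, summation over dyadic $x$ and $y$ bounds the integral by $C^mm^{-m/2}$. ■

*Lemma 3:* Let $U\sim\nu$ be independent of a uniform $\mathcal Y$, and fix $\pi_0\in(0,1)$. There is an event $\mathcal G_0$, determined by $(U,\mathcal Y)$, with probability at least $1-\pi_0$. On it one can draw a random $\widetilde U\in O(m)$ such that
$$\widetilde UP=UP,\qquad\|K(\widetilde U)-K(U)\|_F\le1,\qquad \mathbb P(\mathcal G_0,\ \widetilde U\in\cdot\mid\mathcal Y)\le e^{Ch^2}\mu(\cdot).$$

*Proof:* Put $\eta=m^{-2}$ and
$$\mathcal J=\mathbb E_{\mathbf u}\big[J(U,\mathbf u)\,\mathbf 1\{|K(U)'u_i|\le\eta|u_i|\text{ for all }i\}\big].$$
We show that $\mathcal G_0=\{\mathcal J\ge e^{-Ch^2}\}$ has the stated probability. By invariance we may take $U=Z$. Let $\mathbf u^\circ$ be given by Lemma 2, and let $\mathcal D$ be the product over $i$ of the convex sets
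$$\{u\in\mathcal Y:\ |u-u_i^\circ/2|\le1/4,\ \ |K(Z)'u|\le\eta/4\}.$$
The indicator in $\mathcal J$ equals one on $\mathcal D$. The $i$th factor contains an ellipsoid centered at $u_i^\circ/2$ with at most $h$ semi-axes $\eta/8$ and all others $1/8$. Hence $\mathbb P_{\mathbf u}(\mathcal D)\ge(8^{-q}\eta^h)^k$.

By the Cauchy–Binet formula, $J(Z,\cdot)$ is the Euclidean norm of a vector of homogeneous polynomials of degree $m-1$. Put $\mathbf u_0=\mathbf u^\circ/2$. Lagrange interpolation at $m$ equally spaced points $\lambda_j\in[1/2,1]$ gives
$$J(Z,\mathbf u_0)\le C^m\sum_jJ\big(Z,\mathbf u_0+\lambda_j(\mathbf u-\mathbf u_0)\big).$$
If $\mathbf u$ is uniform on $\mathcal D$, each point on the right has density at most $2^{kq}$ relative to that uniform law. The average of $J$ over $\mathcal D$ is therefore at least $C^{-m}$. This gives $\mathcal J\ge C^{-m}\eta^{kh}\ge e^{-Ch^2}$.

On $\mathcal G_0$, draw $\mathbf u$ with density proportional to the integrand of $\mathcal J$, and set $\widetilde U=UR_{u_1}\cdots R_{u_k}$. Clearly $\widetilde UP=UP$. Every column $o$ of $K(U)$ satisfies $|(\widetilde U-U)o|\le2k\eta$, so
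$$\|K(\widetilde U)-K(U)\|_F\le2k\eta h^{3/2}\le1.$$
The last assertion follows from Lemma 1 and the lower bound on $\mathcal J$. ■

### C. The Overlap of Two Copies

For a uniform $m\times l$ frame $F$ and a matrix $M$ with trace zero and $\|M\|_2\le2$, the second and fourth moments of a uniform unit vector give
$$\mathbb E\|F'MF\|_F^2\le Cl^2/m. \tag{7}$$
The map $F\mapsto\|F'MF\|_F$ is 4-Lipschitz.

*Lemma 4:* Fix $\mathcal Y$ and a constant $a>0$. Let $U\sim\mu$, and let $V$ be independent and uniform among the orthogonal matrices that fix $\mathcal Y^\perp$ pointwise. Put $K=K(U)$ and $K_*=K(UV)$. If $c_*$ is small enough in terms of $a$ and $\delta$, then
$$\mathbb P\big(\|K\|_2\le2,\ \ \|K_*\|_2\le2,\ \ \|K'PK_*\|_F>C_ah/\sqrt m\big)\le e^{-ah^2}.$$

*Proof:* Condition on $V$, and reveal the action of $U$ successively on the vectors
$$e_1,\ Ue_1,\dots,U^{h-2}e_1,\qquad Ve_1,\ V(UV)e_1,\dots,V(UV)^{h-2}e_1.$$
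Each query is determined by the earlier answers. Orthonormalize the queries as they arise, replacing a linearly dependent query by any new orthogonal unit vector. Given the past, each answer is uniform on the unit sphere orthogonal to the earlier answers. The answers therefore form a uniform $m\times(2h-2)$ frame $F$, independent of $V$. Its span contains all columns of $K$ and $K_*$ except the first.

Let $\beta=\operatorname{tr}(V)/m$, which is nonnegative because $q\le m/2$. By F3, $\beta\le1-q/(2m)$ except with probability $2e^{-cq^2}$. Apply (7) and F3 to $M=V-\beta I$ and to $M=P-(p/m)I$. With probability at least $1-e^{-ah^2}$, the bound on $\beta$ holds and $\|F'MF\|_F\le C_ah/\sqrt m$ for both choices.

Assume also that $\|K\|_2,\|K_*\|_2\le2$. For both choices of $M$,
$$\|K'MK_*\|_F\le4\|F'MF\|_F+C\le C_ah/\sqrt m, \tag{8}$$
where we used $h\ge\sqrt m$. Put $\Theta=K'K_*$. Since $U$ is orthogonal,
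$$\Theta_{s+1,t+1}=(K'VK_*)_{s,t}.$$
The first row and the first column of $\Theta$ each have norm at most 2. By (8),
$$\|\Theta\|_F\le4+\|K'VK_*\|_F\le\beta\|\Theta\|_F+C_ah/\sqrt m.$$
As $1-\beta\ge\delta/8$, we obtain $\|\Theta\|_F\le C_ah/\sqrt m$. The second case of (8) now gives the claim. ■

*Lemma 5:* Let $U\sim\nu$ be independent of a uniform $\mathcal Y$, and put $T=UP$. Let $U_*$ be a conditionally independent copy of $U$ given $(\mathcal Y,T)$. For each fixed $\pi_0\in(0,1)$, there is an event $\mathcal G$, determined by $(U,\mathcal Y)$, such that $\mathbb P(\mathcal G^c)\le2\pi_0$ and
$$\mathbb P\big(\mathcal G\cap\mathcal G_*,\ \ \|K(U)'PK(U_*)\|_F>Ch/\sqrt m\big)\le e^{-h^2}.$$
Here $\mathcal G_*$ is the same event for $U_*$.

*Proof:* Condition on $\mathcal Y$, and let $\Upsilon=e^{Ch^2}$ be the factor in Lemma 3. Let $\bar\nu$ and $\bar\mu$ be the laws of $T$ under $\nu$ and $\mu$. By Lemma 3, the measure $\mathbb P(\mathcal G_0,T\in\cdot\mid\mathcal Y)$ has a density $f$ with respect to $\bar\mu$. Put $\mathcal G=\mathcal G_0\cap\{f(T)\ge\pi_0\}$. This removes probability at most $\pi_0$. On the set $\{f\ge\pi_0\}$, we have $\bar\mu\le\bar\nu/\pi_0$.

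Define $\lambda_T=\mathbb P(\mathcal G,\widetilde U\in\cdot\mid T,\mathcal Y)$, and let $\mu_T$ be Haar measure conditioned on $T$. Lemma 3 gives
$$\lambda_T\,\bar\nu(dT)\le\Upsilon\,\mu_T\,\bar\mu(dT).$$
Since $\lambda_T$ vanishes outside $\{f\ge\pi_0\}$, it follows that $\lambda_T\le(\Upsilon/\pi_0)\mu_T$ for $\bar\nu$-almost every $T$. Using each of these inequalities once,
$$\int\lambda_T\otimes\lambda_T\,d\bar\nu\le\frac{\Upsilon^2}{\pi_0}\int\mu_T\otimes\mu_T\,d\bar\mu.$$
The integral on the right is the law of the pair $(U,UV)$ in Lemma 4.

Now perturb $U$ and $U_*$ independently as in Lemma 3. The matrices $K(\widetilde U)$ and $K(\widetilde U_*)$ have spectral norm at most 2. Replacing $U,U_*$ by $\widetilde U,\widetilde U_*$ changes $\|K(U)'PK(U_*)\|_F$ by at most 3. Apply Lemma 4 with $a$ large enough that $\Upsilon^2e^{-ah^2}/\pi_0\le e^{-h^2}$. ■

### D. The Lower Bound

*Proof of Proposition 1:* Realize $\mathsf P_0$ by $X=g'\mathbf X$. Here $\mathbf X$ is standard Gaussian, and $g$ is independent and uniform among the orthogonal matrices fixing $e_1$. Put $U=gZg'$. Let $\mathcal Y$ be the orthogonal complement of the columns of $\mathbf X$, and let $T=UP$. We have
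$$X'X=\mathbf X'\mathbf X,\quad X'ZX=\mathbf X'U\mathbf X,\quad X'e_1=\mathbf X'e_1,\quad X'e_m=(U\mathbf X)'e_1.$$
Thus $\mathcal S(X)$ is a function of $(\mathbf X,T)$, and it suffices to compare the laws of this pair.

Let $x$ be the first column of $\mathbf X$ and write $K=K(U)$. The first $h$ entries of $g'x$ are $K'x$. So $\mathsf P_1$ is obtained by reweighting with $\ell(K'x)$, where $\ell$ is the density of $\mathcal N(0,I+A)$ relative to $\mathcal N(0,I)$. The likelihood ratio of $(\mathbf X,T)$ is at least
$$\Lambda=\mathbb E_0[\ell(K'x)\mathbf 1_{\mathcal G}\mid\mathbf X,T],$$
with $\mathcal G$ from Lemma 5. Writing $K_*=K(U_*)$, we have
$$\mathbb E_0\Lambda^2=\mathbb E[\ell(K'x)\,\ell(K_*'x)\,\mathbf 1_{\mathcal G\cap\mathcal G_*}].$$

Given $\mathcal Y$, the vector $x$ is independent of $(U,U_*)$. It is isotropic in $\mathcal Y^\perp$, with $|x|^2\sim\chi^2_m$. By Stirling's formula, the density of $\chi_m^2/m$ is at most $\sqrt{m/p}\,e^{1/(6p)}\le2$ times that of $\chi_p^2/p$. Hence the conditional law of $x$ is at most twice $\mathcal N(0,(m/p)P)$.

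Let $\bar A=\operatorname{diag}(A,A)$ and
$$D=\frac mp[K,K_*]'P[K,K_*]-I.$$
Then $\|D\|_2\le3$, so $\|\bar AD\|_2\le1/2$. Evaluating the Gaussian integral and expanding the logarithm gives
$$\mathbb E[\ell(K'x)\ell(K_*'x)\mid U,U_*,\mathcal Y]\le2\det(I-\bar AD)^{-1/2}\le2\min\Big\{2^h,\ e^{\frac12\operatorname{tr}(\bar AD)+\frac12\|\bar AD\|_F^2}\Big\}. \tag{9}$$

Put $D_1=(m/p)K'PK-I$ and $\omega=\operatorname{tr}(AD_1)+\|A\|_2^2\|D_1\|_F^2$. Define $\omega_*$ in the same way from $K_*$. The exponent in (9) is at most
$$\tfrac12\omega+\tfrac12\omega_*+4\|A\|_2^2\,\|K'PK_*\|_F^2. \tag{10}$$
The same computation for one copy gives $\mathbb E[\ell(K'x)\mid U,\mathcal Y]\le2e^{\omega/2}$.

We claim that $\mathbb Ee^\omega\le C_2$ for an absolute constant $C_2$. To compute the law of $D_1$, we may fix $P$ and take $K$ to be a uniform frame. The function $\operatorname{tr}(AD_1)$ has mean zero and Lipschitz constant at most $2\|A\|_F$, and $\|A\|_F^2\le\sqrt m$. The function $\|D_1\|_F$ is 2-Lipschitz, and (7) gives $\|A\|_2\,\mathbb E\|D_1\|_F\le C$. The claim follows from F3 and the Cauchy–Schwarz inequality.

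Choose $\pi_0=1/(32C_2)$. Then
$$\mathbb E_0\Lambda=1-\mathbb E[\ell(K'x)\mathbf 1_{\mathcal G^c}]\ge1-2\sqrt{2\pi_0C_2}=\tfrac12.$$
By Lemma 5 and the bound $\|A\|_2\le5\sqrt m/h$, the last term of (10) is bounded on $\mathcal G\cap\mathcal G_*$, apart from an event of probability at most $e^{-h^2}$. Also $\mathbb Ee^{(\omega+\omega_*)/2}\le C_2$. Thus (9) yields
$$\mathbb E_0\Lambda^2\le2C_2e^{C}+2^{h+1}e^{-h^2}\le C_3,$$
where $C_3\ge1$ depends only on $\delta$. One minus the total variation distance is therefore at least
$$\mathbb E_0\min(1,\Lambda)\ge\frac{\mathbb E_0[\Lambda\mathbf 1\{\Lambda\le4C_3\}]}{4C_3}\ge\frac1{16C_3}.$$
Decreasing $c_*$ if necessary completes the proof. ■

*Proof of Theorem 3:* Let $\tau_0$ be the last block end not exceeding $3n/4$. We use Le Cam's two-point bound. If two locations are a distance $l$ apart and the observed laws are at total variation distance at most $1-c$, then under one of them the error is at least $l/2$ with probability at least $c/2$.

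For (a), take $\tau_1=\tau_0-\lfloor\kappa^{-2}\rfloor$. The Kullback–Leibler divergence of $\mathbb P_{\tau_0}$ from $\mathbb P_{\tau_1}$ is $\kappa^2\lfloor\kappa^{-2}\rfloor/2\le1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$.

For (b), put $m=b+1$. If $\kappa\sqrt m<2/c_*$, then $\sqrt b/\kappa\le2\kappa^{-2}/c_*$ and part (a) suffices. Otherwise let $h=\lceil\sqrt m/\kappa\rceil$, so that $\sqrt m\le h\le c_*m$, and take $\tau_1=\tau_0-h+1$.

Let $X$ have rows $X_{\tau_0}',X_{\tau_0-1}',\dots,X_{\tau_0-b}'$. Under $\mathbb P_{\tau_0}$, its entries are independent standard normal variables. Under $\mathbb P_{\tau_1}$, only the first $h$ entries of its first column have a different law. Their covariance $I+A$ has eigenvalues in $[(1+\kappa)^{-2},(1-\kappa)^{-2}]$. Hence
$$\|A\|_2\le2.2\kappa\le\min\{1/6,\ 5\sqrt m/h\}.$$

The statistic $\mathcal S(X)$ determines the summaries of this block and both of its endpoints. Given $X$, the observations outside the block have the same conditional law under both hypotheses, and this law depends only on the endpoints. All the summaries can therefore be generated from $\mathcal S(X)$ by one randomization common to both hypotheses.

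Finally, $b\ge(1+\delta)p$ implies $p\le m-\lceil\delta m/4\rceil$. Append independent standard normal columns to $X$ until equality holds. The original statistic is a function of the enlarged one. Proposition 1 now bounds the total variation distance between the two laws of the summaries by $1-c_*$. Since $h-1\ge c(\kappa^{-2}+\sqrt b/\kappa)$ in the present case, the two-point bound proves (b). ■
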